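# The Worst-Case Gradients of Equi-normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equi-normalization (ENorm) rescales the neurons of a ReLU network so as to minimize the $\ell_2$ norm of its weights. It was conjectured to make gradients propagate smoothly. We determine what it guarantees in the worst case. For bias-free fully connected networks of depth $q$, width $n$ and unit path-norm, on bounded inputs, the largest possible gradient after ENorm is $(n/\ln n)^{(q\ln 2)/2}$, up to factors $e^{O(q)}n^{O(1)}$. The best rescaling keeps the gradient of every layer at most $n^{1/q}$. Up to the same factors, no other $\ell_p$ norm or geometrically convex entrywise cost does better than ENorm, because a single network attaining the bound minimizes all of them. Weighting the layers optimally lowers the exponent to $q/4$ and no further. We also construct a regression problem on which every equi-normalized global minimizer is exponentially sharp at large width, although some global minimizer has sharpness $O(q)$.

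## 1 Introduction

A ReLU network computes the same function when the incoming weights of a neuron are multiplied by a positive number and its outgoing weights are divided by that number. Its gradients do change, and a bad choice of scales can stall training (Neyshabur et al., 2015). This raises the question of which representative of a rescaling class should be trained.

Stock et al. (2019) choose the representative of smallest $\ell_p$ norm, with $p=2$ in their experiments. They prove that it is unique and that their algorithm, ENorm, converges to it. They conjecture that this choice makes gradients propagate smoothly. They also suggest, in their closing discussion, that their criterion is probably not the best one for training. Neither statement is quantified.

We give worst-case answers to both questions for fully connected networks of depth $q\ge5$ and width at most $n$, where $n\ge200$. Gradients can explode at the limit of ENorm, and we find the rate per layer up to a constant factor. We then show that changing the cost assigned to each weight cannot improve this rate.

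Our results are as follows. The first three concern bias-free networks of unit path-norm with bounded inputs. We write $\nu=n/\ln n$, and powers of $\nu$ are given up to factors $e^{O(q)}n^{O(1)}$.

- After ENorm with $p=2$, the worst-case gradient is $\nu^{(q\ln2)/2}$ and the worst-case activation is $\nu^{q/(2e)}$. Our upper and lower bounds match at every layer.
- The lower bound is attained by one network that minimizes every criterion $\sum g(|w|)$ with $g$ continuous and increasing and $g(e^t)$ strictly convex. ENorm is therefore worst-case optimal in this class. Every exponent $p\ge1$ other than $2$ has a strictly larger power of $\nu$.
- With the best layer weights, the asymmetric variant of ENorm has worst-case gradient $\nu^{q/4}$.
- There is a teacher–student problem, with biases and Gaussian inputs, whose equi-normalized global minimizers all have sharpness at least $\nu^{q\ln2}$. Another global minimizer has sharpness $O(q)$.

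Section 2 discusses earlier work. Section 3 states the bounds, and Section 4 derives their consequence for training. Appendix A gives a small example and Appendix B contains the proofs.

## 2 Related work

**Balancing weights.** ENorm is a form of the matrix balancing iteration of Osborne (1960), whose speed is studied by Ostrovsky et al. (2017) and Cai et al. (2025). From that literature we borrow the view of a balanced matrix as a flow, and the use of convexity along cycles to certify minimality. Saul (2023) extends ENorm to mixed norms, Alexos et al. (2025) to general additive costs, and Leroy et al. (2026) to prescribed imbalances. Gradient flow preserves $\ell_2$ balance (Du et al., 2018).

**Normalizing paths.** Neyshabur et al. (2015) relate the path-norm to the smallest per-unit norm in a rescaling class. Barron & Klusowski (2018) represent path weights by a Markov chain and equalize the total path weight entering and leaving each neuron. Our benchmark, Proposition 1, is a direct consequence of that normalization. Lebeurrier et al. (2026) propose a criterion based on the path kernel. They show on toy models that minimizing the weight norm also minimizes the gradient norm and the sharpness, and note that this equivalence fails for larger models.

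**Balance and sharpness.** Rescaling can make a minimizer arbitrarily sharp (Dinh et al., 2017), but it does so by unbalancing the network. For linear networks with white inputs, minimizers that are balanced in the stronger, matrix sense are flattest (Mulayoff & Michaeli, 2020). For inputs of condition number $\kappa$, Fang et al. (2026) determine the worst ratio between balanced and flattest minimizers. It is at most $(\kappa-1)/\ln\kappa$ at every depth.

**Positioning.** We bound the gradients of the balanced representative itself, whichever algorithm computes it. To our knowledge, neither their worst-case growth rate nor a lower bound common to all additive criteria was known. Section 4 shows that the picture for linear networks fails for ReLU networks by an exponential factor, even with white inputs. That section needs an identifiable teacher. The idea of recovering neurons from the boundaries of linear regions, and their order from the way these boundaries bend, is due to Rolnick & Kording (2020) and Phuong & Lampert (2020); see also Grillo & Montúfar (2026). We give a direct proof because our teacher must lie near prescribed weights.

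## 3 Gradients after equi-normalization

### 3.1 Notation and definitions

A network $\theta$ consists of matrices $W_k\in\mathbf R^{n_{k-1}\times n_k}$ for $1\le k\le q$. On a row vector $y_0=x$ it computes $y_k=\sigma(y_{k-1}W_k)$ for $k<q$ and $f_\theta(x)=y_{q-1}W_q$, where $\sigma$ is the ReLU. Its width is $\max(n_0,\dots,n_q)$. As in Stock et al. (2019), we assume in this section that every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight.

A *rescaling* replaces $W_k$ by $D_{k-1}^{-1}W_kD_k$, where $D_k=\mathrm{Diag}(d_k)$ has positive diagonal and $D_0,D_q$ are identities. Unmarked norms are Euclidean. We write $X\lesssim Y$ when $X\le e^{C(q+\ln n)}Y$ for an absolute constant $C$, and $X\approx Y$ when both $X\lesssim Y$ and $Y\lesssim X$.

**Definition 1.** A *cost* is a continuous increasing function $g:[0,\infty)\to\mathbf R$ such that $t\mapsto g(e^t)$ is strictly convex. A network is *$g$-canonical* if it minimizes $\sum_{k,u,v}g(|W_k[u,v]|)$ among its rescalings.

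Costs include $t^p$ for all $p>0$, the elastic net and $\ln(1+t^2)$.

Each rescaling class has exactly one $g$-canonical element. Indeed, the criterion is strictly convex in the logarithms of the rescaling coefficients. It is also coercive: an upper bound on the rescaled weights bounds each coefficient from above along a path from the input, and from below along a path to the output.

For $g(t)=t^p$ we say *$\ell_p$-balanced*. By stationarity, this means that the incoming and outgoing weights of each hidden neuron have the same $\ell_p$ norm. ENorm converges to the $\ell_p$-balanced representative (Stock et al., 2019, Theorem 1).

### 3.2 Benchmark: the best rescaling

Define forward and backward vectors by
$$a_0=\mathbf 1,\quad a_k=a_{k-1}|W_k|,\qquad b_q=\mathbf 1,\quad b_{k-1}=|W_k|\,b_k .$$
The scalar $P=a_kb_k$ does not depend on $k$ and is invariant under rescaling. It is the $\ell_1$ *path-norm*.

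Suppose that $\|x\|_\infty,\|\xi\|_\infty\le1$. Then $|y_k|\le a_k$ entrywise, and the vector back-propagated from $\xi$ to layer $k$ is bounded entrywise by $b_k$. Hence
$$\big\|\nabla_{W_k}\langle\xi,f_\theta(x)\rangle\big\|_F\le\|a_{k-1}\|\,\|b_k\|. \tag{1}$$
All these bounds are equalities when the weights are nonnegative, $x=\mathbf 1$ and $\xi=\mathbf 1$.

**Definition 2.** The *gain* of layer $k$ is $G_k=\|a_{k-1}\|\,\|b_k\|/P^{1-1/q}$. The gain of the network is $G=\max_kG_k$.

Multiplying all weights by a positive constant leaves the gains unchanged. Multiplying each $W_k$ by a scalar $\lambda_k>0$, with $\prod_k\lambda_k=1$, is a rescaling that divides $G_k$ by $\lambda_k$.

**Proposition 1.** *The smallest gain in any rescaling class is $(n_0n_q)^{1/(2q)}$.*

*Proof.* By Cauchy–Schwarz,
$$\prod_{k=1}^qG_k=\sqrt{n_0n_q}\,\prod_{k=1}^{q-1}\frac{\|a_k\|\,\|b_k\|}{P}\ge\sqrt{n_0n_q}.$$
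The rescaling $d_k[v]=\sqrt{b_k[v]/a_k[v]}$ makes $a_k$ and $b_k$ equal in every hidden layer, which gives equality. Scalars $\lambda_k$ then make all the $G_k$ equal. ∎

For a nonnegative network with one input and one output, $G$ is thus exactly the ratio between its largest layer gradient and that of its best rescaling.

### 3.3 Main result

Let
$$\psi(k)=(q-k)\ln\frac q{q-k}\qquad(0\le k\le q-1).$$

**Theorem 1.** *Let $n\ge200$, $q\ge5$ and $\nu=n/\ln n$. Consider bias-free networks of depth $q$, width at most $n$ and path-norm $P=1$. The following bounds hold for all $0\le k\le q-1$ simultaneously.*

1. ***Upper bound.** Every $\ell_2$-balanced network satisfies $\|a_k\|,\|b_{q-k}\|\lesssim\nu^{\psi(k)/2}$.*
2. ***Lower bound for all costs.** There is a nonnegative network with one input and one output that is $g$-canonical for every cost $g$ and satisfies $\|a_k\|,\|b_{q-k}\|\gtrsim\nu^{\psi(k)/2}$.*
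3. ***Other exponents.** For every $p\ge1$, some nonnegative $\ell_p$-balanced network with one input and one output satisfies $\|a_k\|,\|b_{q-k}\|\gtrsim\nu^{\gamma_p\psi(k)}$, where $\gamma_p=\max(1/p,\,1-1/p)$.*

The proof is in Appendices B.1 and B.2. The lower bound uses the fact that an entrywise cost cannot distinguish $N$ disjoint edges from a complete $\sqrt N\times\sqrt N$ block of the same weight. The block amplifies the signal $\sqrt N$ times more. To keep $P$ bounded, a signal that has grown must be damped in the remaining layers, and this constraint produces the profile $\psi$. The damping uses about $\ln n$ different weight scales, which have to share the width. The main work in the upper bound is to show that this loss of $\ln n$ cannot be avoided.

Put $E_k=\psi(k-1)+\psi(q-k)$ for $1\le k\le q$. Theorem 1 shows that the worst-case gain of layer $k$ is $\approx\nu^{E_k/2}$. We have $E_k=F(q-k+1)+F(k)$, where $F(t)=t\ln(q/t)$ is concave on $[0,q]$, with maximum $q/e$ and integral $q^2/4$. Therefore
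$$\max_kE_k=E_{\lceil q/2\rceil}=q\ln2+O(1),\qquad \frac1q\sum_kE_k=\frac q2+O(1),\qquad\max_k\psi(k)=\frac qe+O(1). \tag{2}$$
Together with (1) and its equality case, this gives the following.

**Corollary 1.** *In the setting of Theorem 1, the supremum of $G$ over $\ell_2$-balanced networks is $\approx\nu^{(q\ln2)/2}$. The supremum of their activation norms over $\|x\|_\infty\le1$ is $\approx\nu^{q/(2e)}$. For every cost $g$, the supremum of $G$ over $g$-canonical networks is $\gtrsim\nu^{(q\ln2)/2}$.*

### 3.4 Asymmetric scaling

Stock et al. (2019) also minimize $\sum_kc_k\|W_k\|_p^p$ for layer weights $c_k>0$. The next result determines how much this can help.

**Corollary 2.** *In the setting of Theorem 1:*

1. *For all $p>0$ and all $c_1,\dots,c_q>0$, the minimizer in the class of the network of Theorem 1(2) has $G\gtrsim\nu^{q/4}$.*
2. *For $p=2$ and $c_k=\nu^{-E_k}$, the minimizer in every class has $G\lesssim\nu^{q/4}$.*

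*Proof.* Let $\bar c$ be the geometric mean of the $c_k$, and let $\lambda_k=(\bar c/c_k)^{1/p}$, so that $\prod_k\lambda_k=1$. The substitution $W_k=\lambda_kV_k$ turns the criterion into $\bar c\sum_k\|V_k\|_p^p$. The minimizer thus has gains $G_k/\lambda_k$, where $G_k$ are the gains of the $\ell_p$-balanced representative.

The geometric mean of these gains does not depend on the $\lambda_k$. Part 1 then follows from Theorem 1(2) and (2). In part 2 we have $\lambda_k=\nu^{(E_k-\bar E)/2}$, where $\bar E$ is the mean of the $E_k$. Theorem 1(1) gives $G_k/\lambda_k\lesssim\nu^{\bar E/2}\approx\nu^{q/4}$. ∎

The two schedules of Stock et al. do not obtain this improvement. Take $p=2$. Their uniform schedule $c_k=c^{2(q-k)}$ gives $\lambda_k=c^{k-(q+1)/2}$, so for fixed $c$ it changes the gain of the middle layer by a constant factor. Their adaptive schedule $c_k=1/(n_{k-1}n_k)$ changes it by a factor of at most $n$.

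## 4 Training: equi-normalization and gradient descent

The network of Theorem 1(2) is sparse and computes a very simple function. One might hope that training would select a better parametrization of the same function. We now construct a problem in which there is no better balanced parametrization.

### 4.1 A problem whose balanced minimizers are all sharp

Take $n_0=\dots=n_q=n$ and allow biases. As in ENorm, a bias is rescaled with its neuron and does not enter the criterion. For a teacher $\theta^\circ$ of this architecture, let
$$\mathcal L(\theta)=\tfrac12\,\mathbf E\|f_\theta(x)-f_{\theta^\circ}(x)\|^2,\qquad x\sim\mathcal N(0,I_n/n).$$
Here $\theta$ ranges over all parameters, including those with zero weights.

Let $J_\theta(x)$ be the Jacobian of the output with respect to the weights and biases. The *sharpness* $S(\theta)$ of a global minimizer is the largest eigenvalue of $H=\mathbf E[J_\theta^\top J_\theta]$. Appendix B.4 verifies that, for our teacher, $H$ is the derivative of the gradient at $\theta$.

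**Theorem 2.** *Let $n\ge200$, $q\ge5$, and let $g$ be a cost. There is a teacher with strictly positive weights for which the following hold.*

1. ***Identifiability.** The global minimizers of $\mathcal L$ are exactly the rescalings of $\theta^\circ$, up to permutations within hidden layers.*
2. ***A flat minimizer.** Some global minimizer has $S\le148q$.*
3. ***Sharp canonical minimizers.** Every $g$-canonical global minimizer has $S\gtrsim\nu^{q\ln2}$.*

The proof is in Appendix B.3.

Call a fixed point of an iteration *linearly stable* if the derivative of the iteration there has spectral radius at most one.

**Corollary 3.** *Take the teacher of Theorem 2 for $g(t)=t^p$. Consider gradient descent on $\mathcal L$ with step size $\eta$, without momentum or weight decay. It has a linearly stable global minimizer whenever $\eta\le1/(148q)$. If each step is followed by a fixed positive number of ENorm cycles with exponent $p$, a global minimizer can be a linearly stable fixed point only if $\eta\lesssim\nu^{-q\ln2}$.*

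The proof is in Appendix B.4.

### 4.2 Limitations

Our results concern the worst case. They do not predict the behavior of randomly initialized networks, and they do not contradict the experiments of Stock et al. Those experiments also use weight decay, which Corollary 3 does not cover.

The factor $e^{O(q)}$ leaves a constant undetermined in the growth rate per layer, so the lower bounds are informative for $n$ above an absolute constant. Appendix A shows that exponential growth already occurs at width three. Finally, the schedule of Corollary 2 is optimal only in the worst case, and it can unbalance networks on which ENorm does well.

## 5 Concluding remarks

After ENorm, the worst-case gradient of a bias-free network of unit path-norm grows with depth at the rate $\Theta\big((n/\ln n)^{(\ln2)/2}\big)$ per layer. Up to a constant factor in this rate, no cost in the sense of Definition 1 does better. Layer weights reduce the exponent from $(\ln2)/2\simeq0.347$ to $1/4$.

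**Discussion.** Proposition 1 shows that rescaling alone can remove the explosion. The obstruction is that an entrywise criterion ignores how the edges of a layer are connected. This gives a quantitative reason to prefer criteria built on paths. We leave open the best rate attainable when each layer has its own arbitrary cost $g_k$.

## Appendix A. Illustration at width three

Let $q=2m+1$ with $m\ge1$. From a single input, follow a path of $m$ edges of weight $1$. Then fork into two paths, each with $m+1$ edges of weight $1/\sqrt2$, that end at a single output. Add a reversed copy of this branch between the same input and output, and set all other weights to zero.

This network has width three and is $\ell_2$-balanced, so ENorm leaves it unchanged. Its path-norm is $P=4\cdot2^{-(m+1)/2}$. The first branch gives $\|a_m\|\ge1$ and the second gives $\|b_{m+1}\|\ge1$. Hence
$$G\ge P^{-(1-1/q)}\ge2^{q/4-2},$$
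whereas the best rescaling has $G=1$.

## Appendix B. Proofs

### B.1 The upper bound of Theorem 1

We may assume that the weights are nonnegative. Reversing a network preserves its balance and its path-norm, and exchanges $a_k$ with $b_{q-k}$. It therefore suffices to prove
$$\|a_k\|^2\le4qn\,e^q\,(64\nu)^{\psi(k)+1}, \tag{3}$$
which gives the claim because $\psi(k)\le q$. The case $k=0$ is clear. Inputs without outgoing weights contribute nothing to $a_1$, and we omit them from the sums below.

**Step 1. A measure on paths.** For a neuron $u$ in layer $k<q$, put
$$m_u=\|W_{k+1}[u,:]\|^2,\qquad K(u,v)=W_{k+1}[u,v]^2/m_u .$$
Then $K$ is a Markov kernel. Give a path $\gamma=(\gamma_0,\dots,\gamma_q)$ the mass $\mu(\gamma)=m_{\gamma_0}\prod_{i<q}K(\gamma_i,\gamma_{i+1})$. By balance and induction on $k$, we have $\mu(\gamma_k=u)=m_u$ for all $k<q$.

Define $R(\gamma)=\sum_{i=0}^{q-1}1/m_{\gamma_i}$ and $T(t)=\mu(R\ge t)$. Each neuron in layers $0,\dots,q-1$ contributes $1$ to $\int R\,d\mu$, so
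$$\int_0^\infty T(t)\,dt=\int R\,d\mu\le qn. \tag{4}$$

Fix $u$ in layer $k<q$. Put $\ell=q-k$, and write $\mathbf E_u$ for expectation under $\mu$ conditioned on $\gamma_k=u$. We have $W_{k+1}[u,v]=\sqrt{m_uK(u,v)}\ge\sqrt{m_u}\,K(u,v)$. Iterating this bound, and then comparing geometric and harmonic means, gives
$$b_k[u]\ge\mathbf E_u\prod_{i=k}^{q-1}\sqrt{m_{\gamma_i}}\ge\mathbf E_u\big[(\ell/R)^{\ell/2}\big]. \tag{5}$$

We draw two consequences. First, $\mathbf E_uR\le qn/m_u$ by (4), so Jensen's inequality in (5) gives
$$\sqrt{m_u}\le\sqrt{qn}\;b_k[u]^{1/\ell}. \tag{6}$$

Second, for real $\zeta$, let $U$ be the set of neurons of layer $k$ with $b_k[u]\le e^{-\ell\zeta/2}$. On the event $R<\ell e^\zeta/4$, the last integrand in (5) exceeds $2^\ell e^{-\ell\zeta/2}$. For $u\in U$, this event therefore has conditional probability at most $1/2$. Summing over $U$,
$$\sum_{u\in U}m_u\le2\,T(\ell e^\zeta/4). \tag{7}$$

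**Step 2. Growth across one layer.** The triangle inequality gives $\|a_{k+1}\|\le\sum_ua_k[u]\sqrt{m_u}$. On $U$ we use Cauchy–Schwarz and (7). Outside $U$, inequality (6) gives $\sqrt{m_u}\le\sqrt{qn}\,e^{(\ell-1)\zeta/2}\,b_k[u]$. Since $a_kb_k=1$, we obtain, for every real $\zeta$,
$$\|a_{k+1}\|\le\|a_k\|\sqrt{2T(\ell e^\zeta/4)}+\sqrt{qn}\;e^{(\ell-1)\zeta/2}.$$

Define $\zeta_k$, for $k<q$, by $\|a_k\|^2=4qn\,e^{(q-k)\zeta_k}$. Then $\zeta_0<0$. For $k\le q-2$, choose $\zeta=\zeta_{k+1}$. The last term above becomes $\|a_{k+1}\|/2$, and therefore
$$e^{(\ell-1)\zeta_{k+1}-\ell\zeta_k}\le8\,T(\ell e^{\zeta_{k+1}}/4). \tag{8}$$

**Step 3. All layers share the budget (4).** Fix $1\le k_*\le q-1$ and put $\ell_*=q-k_*$. Let
$$\bar\zeta_k=\max(0,\zeta_0,\dots,\zeta_k),\qquad\Delta_k=\bar\zeta_{k+1}-\bar\zeta_k,\qquad\tau_k=\ell_*e^{\bar\zeta_k}/4 .$$

Suppose that $k<k_*$ and $\Delta_k>0$. Then $\zeta_{k+1}=\bar\zeta_{k+1}$ and $\zeta_k\le\bar\zeta_k$. Since $T$ is nonincreasing and $\ell\ge\ell_*$, inequality (8) gives
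$$e^{(q-k-1)\Delta_k-\bar\zeta_k}\le8\,T(\tau_{k+1}).$$
Multiplying by $\ell_*e^{\bar\zeta_k}\Delta_k/4\le\tau_{k+1}-\tau_k$ yields
$$\frac{\ell_*}4\,\Delta_ke^{(q-k-1)\Delta_k}\le8\int_{\tau_k}^{\tau_{k+1}}T(t)\,dt .$$
This also holds when $\Delta_k=0$. The intervals do not overlap, so (4) gives
$$\sum_{k<k_*}\Delta_ke^{(q-k-1)\Delta_k}\le\frac{32qn}{\ell_*}. \tag{9}$$

**Step 4. Conclusion.** Put $\Lambda=\ln(64\nu)$. Since $\nu\ge\sqrt n$, we have $\Lambda e^\Lambda\ge32n$. For every $y\ge0$,
$$y\le\Lambda+\frac{ye^y}{\Lambda e^\Lambda}.$$
This is clear for $y\le\Lambda$, and otherwise it follows from $y-\Lambda\le e^{y-\Lambda}$.

Apply this with $y=(q-k-1)\Delta_k$, divide by $q-k-1$, and sum over $k<k_*$. By (9) and $\bar\zeta_0=0$,
$$\ell_*\zeta_{k_*}\le\ell_*\sum_{k<k_*}\Delta_k\le\Lambda\,\ell_*\sum_{j=\ell_*}^{q-1}\frac1j+q\le\Lambda\big(\psi(k_*)+1\big)+q .$$
This is (3). ∎

### B.2 The lower bounds of Theorem 1

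**Step 1. Parameters.** Put
$$h=\Big\lceil\frac q{\ln n}\Big\rceil+1,\qquad L=\Big\lceil\frac{q-4}h\Big\rceil,\qquad N=\Big\lfloor\sqrt{\frac{n-2}{8\ln n}}\Big\rfloor^2 .$$
Then $h\ge2$, $1\le L\le2\ln n$ and $N\ge\max(4,\nu/33)$. Let $t_j=\min(2+jh,\,q-2)$, so that $2=t_0<\dots<t_L=q-2$.

Choose an integer $s$ dividing $N$ and a factor $\kappa$ as follows, and put $r=s\kappa$.

| Case | $s$ | $\kappa$ | $r$ |
|---|---|---|---|
| Part 2 | $\sqrt N$ | $1$ | $N^{1/2}$ |
| Part 3, $1\le p\le2$ | $1$ | $N^{1/p}$ | $N^{1/p}$ |
| Part 3, $p>2$ | $N$ | $N^{-1/p}$ | $N^{1-1/p}$ |

In every case $1<r\le n$. Define
$$\omega_0=0,\qquad\omega_j=\omega_{j-1}+\frac{t_j-t_{j-1}}{q-t_{j-1}},\qquad w_j=r^{-\omega_j}. \tag{10}$$
Note that $w_j\le1$ and $w_1\ge1/r$.

**Step 2. The network.** Start with one input, one output, and a group of $s$ neurons, called a *hub*, in each of the layers $2,\dots,q-2$. For $1\le j\le L$, add a *bundle* of edges with three parts:

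- $N$ *entry paths* from the input to the hub of layer $t_{j-1}$, with $N/s$ of them ending at each hub neuron;
- all $s^2$ edges between the hubs of layers $k-1$ and $k$, for each $t_{j-1}<k\le t_j$;
- $N$ *exit paths* from the hub of layer $t_j$ to the output, with $N/s$ of them starting at each hub neuron.

Every entry or exit path has its own interior neurons. It has at least one, so there are no parallel edges. The edges of these paths have weight $w_j$, and the edges between hubs have weight $\kappa w_j$.

Call the result the *forward half*. Add a reversed copy of it, sharing only the input and the output, and set all remaining weights to zero. The width is at most $2(s+LN)\le4LN\le n-2$.

**Step 3. The network is canonical.** For part 3, note that $s\kappa^p=N/s$. Each bundle therefore brings to every hidden neuron the same sum of $p$-th powers as it takes away. The network is $\ell_p$-balanced.

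For part 2, all edges of a bundle have the same weight $w_j$, and the bundle has equal in-degree and out-degree at every hidden neuron. A rescaling multiplies the weight of an edge $(u,v)$ by $d_v/d_u$. The numbers $\ln(d_v/d_u)$ sum to zero over the bundle, because $d=1$ at the input and the output. By Jensen's inequality for $t\mapsto g(w_je^t)$, the cost of the bundle cannot decrease. The same holds for the reversed bundles. The network is thus $g$-canonical for every cost $g$.

Both arguments remain valid after all weights are multiplied by a positive constant.

**Step 4. The path-norm is polynomial.** Let $\Pi_2=1$, and let $\Pi_k=rw_j\,\Pi_{k-1}$ for $t_{j-1}<k\le t_j$. This is the amplification through the hubs from layer $2$ to layer $k$. We claim that
$$\log_r\Pi_k=(q-k)\,\omega_j-(t_j-k)\qquad(t_{j-1}\le k\le t_j). \tag{11}$$
Indeed, both sides increase by $1-\omega_j$ per layer. At $k=t_{j-1}$ the right side equals $(q-t_{j-1})\omega_{j-1}$ by (10), so the claim follows by induction on $j$. In particular,
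$$\Pi_{t_j}\ge1\qquad\text{and}\qquad\Pi_{t_j}w_j^{\,q-t_j}=1 .$$

Every input–output path of the forward half begins with an entry path of some bundle $i$ and ends with an exit path of some bundle $j$, where $t_j\ge t_{i-1}$. For given $i$ and $j$, these paths have total weight
$$Nw_i^{\,t_{i-1}}\cdot\frac{\Pi_{t_j}}{\Pi_{t_{i-1}}}\cdot\frac Ns\,w_j^{\,q-t_j}\le N^2 .$$
Counting both halves, $P\le2L^2N^2\le n^2$.

**Step 5. The signals are large.** For $t\in[t_{i-1},t_i]$ we have $q-t_{i-1}\le q-t+h$. Hence, for $k\le t_j$,
$$\omega_j\ge\int_2^{t_j}\frac{dt}{q-t+h}\ge\ln\frac q{q-k+h}. \tag{12}$$
Since $(q-k)\ln\big(1+h/(q-k)\big)\le h$, equations (11) and (12) give $\log_r\Pi_k\ge\psi(k)-2h$ for $2\le k\le q-2$.

Each hub neuron $v$ of layer $2$ has $a_2[v]\ge w_1^2\ge r^{-2}$. Each hub neuron of layer $k$ thus has $a_k[v]\ge r^{-2}\Pi_k$, and
$$\|a_k\|\ge r^{\psi(k)-2h-2}. \tag{13}$$

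The bound (13) also holds in the three remaining layers:

- For $k=0$, we have $a_0=1$ and $\psi(0)=0$.
- For $k=1$, we have $\|a_1\|\ge w_1\ge1/r$ and $\psi(1)\le1$.
- For $k=q-1$, an exit path of bundle $L$ carries at least $r^{-2}\Pi_{q-2}w_L=r^{\omega_L-2}$. By (12), $\omega_L\ge\ln\frac q{2+h}\ge\psi(q-1)-h$.

The reversed half gives the same bounds for $\|b_{q-k}\|$.

Finally, multiply all weights by $P^{-1/q}$ to make the path-norm one. This reduces each $\|a_k\|$ and $\|b_k\|$ by a factor of at most $n^2$. Moreover $(2h+2)\ln r\le2q+6\ln n$, $N\ge\nu/33$ and $\psi(k)\le q$. Parts 2 and 3 now follow from (13) and the table. ∎

### B.3 Proof of Theorem 2

For any parameter of the architecture, let $M_k=W_1\cdots W_k$. For a hidden neuron $v$ in layer $k$, let $A_v$ be column $v$ of $M_k$ and let $B_v$ be row $v$ of $W_{k+1}\cdots W_q$.

Let $\hat z_v(x)$ be the pre-activation of $v$. Let $z_v(x)$ and $f_{\rm lin}(x)$ be the pre-activation and the output obtained when every ReLU is replaced by the identity. Both are affine in $x$. Unrolling $\sigma(t)=t+\sigma(-t)$ gives
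$$f=f_{\rm lin}+\sum_v\sigma(-\hat z_v)B_v,\qquad\hat z_v=z_v+\sum_{u\text{ in earlier hidden layers}}\sigma(-\hat z_u)\,T_{uv}. \tag{14}$$
Here $T_{uv}=(W_{j+1}\cdots W_k)[u,v]$ for $u$ in layer $j$ and $v$ in layer $k>j$. In particular, $\hat z=z$ and $f=f_{\rm lin}$ wherever all the $z_v$ are nonnegative.

**Step 1. The teacher.** Let $\theta^0$ be the network built in Appendix B.2 for Theorem 1(2). It has path-norm $1$ and width at most $n-2$. We modify it in three stages.

1. Pad every layer, including the input and the output, to width $n-2$. Replace all zero weights by small positive numbers.
2. Add two neurons to every layer, joined from each layer to the next by $Q=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$.
3. Add small positive numbers to all weights, so that every $W_k$ is invertible and no two vectors $A_v$ are proportional.

The last stage is possible with arbitrarily small perturbations. It only has to avoid the zeros of finitely many polynomials, and these are not identically zero because $M_1,\dots,M_q$ can be arbitrary invertible matrices.

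Set the output bias to zero, and choose the hidden biases layer by layer so that
$$z_v(x)=xA_v+2\|A_v\|. \tag{15}$$
This relation is preserved by rescaling. Taking the perturbations small enough, first in stage 1 and then in stage 3, ensures the following properties.

**(a)** *The path-norm is at most $4$. The rescaling that makes the teacher $g$-canonical has coefficients in $[1/2,2]$ on the hidden neurons of $\theta^0$.*

Let $\theta^1$ be the disjoint union of $\theta^0$ and the $Q$-block. Its path-norm is $3$, which gives the first claim by continuity. It is $g$-canonical by the argument of Appendix B.2, Step 3, applied also to the edges of weight $2/3$ and to those of weight $1/3$.

We may assume $g(0)=0$. Under any rescaling, the criterion of the teacher is at least that of $\theta^1$ with the same coefficients. With no rescaling, the difference between the two criteria tends to zero with the perturbations. The optimal coefficients of the teacher, restricted to $\theta^1$, therefore minimize the criterion of $\theta^1$ in the limit. That criterion is coercive and has the unique minimizer $\mathbf 1$, so these coefficients tend to $\mathbf 1$.

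**(b)** *For each hidden neuron $v$, there is a point where $z_v=0$ and all other $z_u$ are positive.*

Take $x=-2A_v^\top/\|A_v\|$, and use (15) and the strict Cauchy–Schwarz inequality.

**(c)** *Let $v_k$ be the first neuron of the $Q$-block in layer $k$. For $1\le k\le q-2$, there is a point where $z_{v_k}=z_{v_{k+1}}=0$ and all other $z_u$ are positive. The vectors $A_{v_k},A_{v_{k+1}}$ are linearly independent, and so are $B_{v_k},B_{v_{k+1}}$.*

Consider the weights before stage 3, with $z_u$ defined by (15). The first column of $Q^k$, which is also its first row, is $\frac12(1+3^{-k},\,1-3^{-k})$. This gives both independence claims. In the plane of the two added inputs, the lines $z_u=0$ of the $Q$-block are tangent to the circle of radius $2$ at distinct points of one quadrant. The points of $v_k$ and $v_{k+1}$ are consecutive. At the intersection of their two tangents, every other $z_u$ of the block is therefore positive. The remaining neurons have $z_u=2\|A_u\|>0$ on this plane, by stage 1. The two vanishing affine functions have independent gradients, so (c) survives a small enough perturbation.

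**Step 2. Identifiability.** Let $\theta'$ be a global minimizer. By continuity, it computes the teacher's function $f$ on all of $\mathbf R^n$. We mark its quantities with a prime.

*The neurons agree.* Let $\Omega$ be the open set of points near which $f$ is affine and invertible. Suppose that $z'_v(x)<0$ for some $v$, and take such a $v$ in the earliest possible layer. Then $\hat z'_v(x)=z'_v(x)<0$, so $v$ is inactive near $x$. Near $x$, the function $f$ is thus a Lipschitz function of $n-1$ activations, and its image has measure zero. Hence $x\notin\Omega$. This shows that
$$\Omega\subset\{x: z'_v(x)\ge0\text{ for all }v\},$$
and the same holds for the teacher.

The teacher's $M_q$ is invertible and its $z_v$ are nonconstant, so $\Omega=\{z_v>0\text{ for all }v\}$. This set contains $0$. It follows that $f'_{\rm lin}=f_{\rm lin}$. All the $W'_k$ are then invertible, and likewise $\Omega=\{z'_v>0\text{ for all }v\}$.

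By (b), the polyhedron $\overline\Omega$ has $n(q-1)$ facets. Each must be defined by one of the $n(q-1)$ inequalities $z'_v\ge0$. This matches the hidden neurons of the two networks bijectively, with positively proportional affine functions. After rescaling $\theta'$, we may identify the neurons and assume $z'_v=z_v$. We do not yet know that $v$ lies in the same layer in both networks.

*The layers agree.* Near the point given by (b), equation (14) reads $f=f_{\rm lin}+\sigma(-z_v)B_v$, and similarly for $\theta'$. Hence $B'_v=B_v$. The number $B_uM_q^{-1}A_v$ is therefore the same in both networks.

In either network, this number equals $(M_j^{-1}M_k)[u,v]$ when $u$ is in layer $j$ and $v$ is in layer $k$. It thus vanishes for any two distinct neurons in the same layer of $\theta'$. In the teacher, it equals $T_{uv}>0$ whenever $j<k$. Each hidden layer of $\theta'$ is consequently contained in a layer of the teacher. Both have $n$ neurons, so they coincide.

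*The order agrees.* Put $u=v_k$ and $v=v_{k+1}$. Near the point given by (c), choose $x$ with $z_u(x)=-\varepsilon$ and $z_v(x)=-\varepsilon T_{uv}$, where $T_{uv}>0$ is the teacher's value. For small $\varepsilon>0$, all other neurons are active in both networks.

In the teacher, (14) gives $\hat z_v=0$ and $f-f_{\rm lin}=\varepsilon B_u$. If $v$ preceded $u$ in $\theta'$, then (14) would give $f-f_{\rm lin}=\varepsilon T_{uv}B_v+cB_u$ for some scalar $c$. This contradicts the independence of $B_u$ and $B_v$. The layers therefore occur in the same order.

After permutations within layers, we have $M'_k=M_k$ for all $k$, and hence $W'_k=W_k$. The equalities $z'_v=z_v$ and $f'_{\rm lin}=f_{\rm lin}$ then identify the biases. Conversely, rescalings and permutations preserve $f$. This proves part 1.

**Step 3. A flat minimizer.** Rescale the teacher so that $a_k$ and $b_k$ are equal in every hidden layer. By (a), their norms are $\sqrt P\le2$.

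By (15), $y_k(0)\le2a_k$ entrywise. Since $\sigma$ is $1$-Lipschitz, $y_k(x)\le(2+\|x\|)a_k$. Thus $\|y_k(x)\|\le2(2+\|x\|)$ for $1\le k<q$, and this also holds for $y_0=x$. A unit output vector back-propagates to a vector of norm at most $2$ in each layer. Summing over weights and biases,
$$\|J_\theta(x)\|_{\rm op}^2\le4q\big(1+4(2+\|x\|)^2\big).$$
Since $\mathbf E\|x\|^2=1$, we have $\mathbf E(2+\|x\|)^2\le9$. Hence $S\le148q$.

**Step 4. Canonical minimizers are sharp.** By part 1, it suffices to consider the $g$-canonical rescaling of the teacher. Let $k=\lceil q/2\rceil$. In $\theta^0$, choose the neuron $u$ with the largest entry of $a_{k-1}$ and the neuron $v$ with the largest entry of $b_k$.

The perturbations only increased weights. By (a), Theorem 1(2) and (2), the canonical rescaling therefore satisfies
$$\|A_u\|\,\|B_v\|\gtrsim\nu^{E_k/2}\approx\nu^{(q\ln2)/2}.$$

By (15), all neurons are active on the ball $\|x\|<2$, which has probability at least $3/4$. On this ball, $\partial f/\partial W_k[u,v]=z_u(x)B_v$. The ball and the distribution are symmetric under $x\mapsto-x$, so the corresponding diagonal entry of $H$ is at least
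$$\|B_v\|^2\;\mathbf E\big[\mathbf 1_{\|x\|<2}\,(xA_u+2\|A_u\|)^2\big]\ge3\|A_u\|^2\|B_v\|^2 .$$
Hence $S\gtrsim\nu^{q\ln2}$. ∎

### B.4 Proof of Corollary 3

**Step 1. The gradient is differentiable at global minimizers.** Let $\theta$ be a global minimizer. By Theorem 2(1), its weights are positive, its matrices are invertible, and it satisfies (15).

A hidden neuron $v$ in a layer $k\ge2$ has bias $2\|A_v\|-2\sum_u\|A_u\|W_k[u,v]$. This is negative by the strict triangle inequality. Thus $\hat z_v(x)\ge0$ forces some neuron of layer $k-1$ to be strictly active. Repeating the argument gives a strictly active path back to the first layer.

For every hidden neuron, the function $t\mapsto\hat z_v(x+t\mathbf 1)$ is therefore nondecreasing, and strictly increasing near any zero. It has at most one zero. By Fubini's theorem, for almost every $x$ no hidden pre-activation vanishes, and the output is smooth in the parameters near $\theta$.

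Let $\Gamma(\theta')=\mathbf E[J_{\theta'}^\top(f_{\theta'}-f_\theta)]$ be the back-propagated gradient of $\mathcal L$, with the convention $\sigma'(0)=0$. Near $\theta$, both $\|J_{\theta'}(x)\|$ and the Lipschitz constant of $\theta'\mapsto f_{\theta'}(x)$ are $O(1+\|x\|)$. Dominated convergence gives
$$\Gamma(\theta')=H(\theta'-\theta)+o(\|\theta'-\theta\|).$$
A gradient step thus fixes $\theta$ and has derivative $I-\eta H$ there. With Theorem 2(2), this proves the first claim.

**Step 2. ENorm does not remove the unstable eigenvalue.** Let $\mathcal C$ denote the ENorm cycles. Suppose that the global minimizer $\theta$ is fixed by $\theta'\mapsto\mathcal C(\theta'-\eta\Gamma(\theta'))$. Then $\mathcal C(\theta)=\theta$. Every nontrivial ENorm update strictly decreases the $\ell_p$ norm, so $\theta$ is $\ell_p$-balanced.

Near $\theta$, the map $\mathcal C$ applies a rescaling whose coefficients are smooth and equal $1$ at $\theta$. The range of $D\mathcal C(\theta)-I$ is therefore tangent to the rescaling class of $\theta$. This tangent space lies in the kernel of $H$, so it is orthogonal to a top eigenvector $\phi$ of $H$. Hence
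$$\phi^\top D\mathcal C(\theta)\,(I-\eta H)=\big(1-\eta S(\theta)\big)\,\phi^\top .$$
Linear stability requires $\eta\le2/S(\theta)$, and Theorem 2(3) completes the proof. ∎
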